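# Iterative proportional fitting of sampled tables: sharp error rates and a stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract** The Iterative Proportional Fitting procedure is analyzed as a method for adjusting a sampled two-way table to known population marginals. The population table has at most $k$ rows and $k$ columns and is otherwise arbitrary. The $n\ge k$ observations are independent, and may be biased by unknown row and column factors between $1/\Gamma$ and $\Gamma$. For fixed $\Gamma\ge2$ we determine the worst-case means of the $L_1$-error and of the estimation error after $t$ steps, up to constant factors and for all $k$, $n$ and $t$. The estimation error is the largest error in the total of a block of cells. Iterated to its limit, the procedure is uniformly consistent if and only if $n/k^2\to\infty$. Stopped by its $L_1$-error after at most $\lceil n/k\rceil$ steps, it needs only $n/k\to\infty$, a condition that no estimator can do without. The proofs rest on deterministic inequalities, one of which is a finite-step form of Pukelsheim's formula for the limiting $L_1$-error.

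**Keywords** Biproportional fitting · Early stopping · Matrix scaling · Raking · Sampling zeros

## 1 Introduction

We determine how the statistical error of the Iterative Proportional Fitting (IPF) procedure depends on the size of the table, the size of the sample, and the number of steps. The procedure starts from a nonnegative $k\times\ell$ matrix $A$ and positive target marginals $r=(r_1,\dots,r_k)$ and $s=(s_1,\dots,s_\ell)$. Step $0$ scales every column to its target. Thereafter odd steps fit the rows and even steps fit the columns. The outcome of step $t$ is $A(t)$.

Rows and columns are jointly called *lines*. A zero line of $A$ is left as it is. With a subscript plus denoting summation, the $L_1$-error of a matrix $B$ is

$$f(B)=\sum_{i\le k}|b_{i+}-r_i|+\sum_{j\le\ell}|b_{+j}-s_j|.$$

Pukelsheim (2014, Lemma 2) proves that $f(A(t))$ is non-increasing and that

$$\lim_{t\to\infty}f(A(t))=\max_I\,\bigl(r_I-s_{J_A(I)}+s_{J_A(I)'}-r_{I'}\bigr).\tag{1}$$

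Here $J_A(I)$ is the set of columns with a positive entry in some row of $I$, primes denote complements, and $r_I$, $s_J$ are partial sums.

Deming and Stephan (1940) apply the procedure to sample frequencies in order to estimate a population table, and advise iterating until nothing changes. In a sample, however, zeros occur by chance. The limit (1) may then be positive, and the procedure keeps pursuing marginals that it cannot attain. We ask how large the limit is, and what the pursuit does to the estimate.

Let $P$ be a probability table with marginals $r$ and $s$. Let $A$ hold the relative frequencies of $n$ independent cells drawn from a probability table $\widetilde P$ with

$$\widetilde p_{ij}=\frac{p_{ij}}{\rho_i\sigma_j},\qquad \rho_i,\sigma_j\in[1/\Gamma,\Gamma].\tag{S}$$

The unknown divisors $\rho_i$ and $\sigma_j$ describe selection bias of the kind that the procedure is meant to remove. The case $\Gamma=1$ is unbiased sampling. Estimation error is measured in the *block norm*, also known as the cut norm,

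$$\|C\|_\square=\max_{I,J}\Bigl|\sum_{i\in I}\sum_{j\in J}c_{ij}\Bigr|.$$

The signs $\lesssim$ and $\asymp$ hide positive factors that depend on $\Gamma$ only. We put $\psi(y)=y\sqrt{\ln(e/y)}$ for $0\le y\le1$, and $\psi(y)=1$ for $y\ge1$. This function is non-decreasing and concave.

Our main result says that, for $\Gamma\ge2$, $2\le k\le n$ and $t\ge1$,

$$\sup\mathrm E\,f(A(t))\asymp\frac kn+\frac1t,\tag{2}$$

$$\sup\mathrm E\,\|A(t)-P\|_\square\asymp\sqrt{\frac kn}+\min\Bigl\{\frac1{\sqrt t},\frac kt\Bigr\}+\min\Bigl\{\frac{k^2}n,\ \psi\Bigl(\frac{k\sqrt t}n\Bigr)\Bigr\}.\tag{3}$$

The suprema extend over all models (S) with at most $k$ rows and at most $k$ columns. No lower bound on cells or marginals is assumed, nor any connectedness.

The first term in (3) is sampling noise, which no estimator avoids. The second is the selection bias not yet removed. The third is a drift caused by the sampling zeros, and it grows with $t$. After about $n/k$ steps the worst-case $L_1$-error has reached its final order, and the estimate is within a logarithmic factor of the best possible rate. If $n\le k^2$, then after about $(n/k)^2$ steps the worst-case estimation error is of order one.

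### 1.1 The literature on fitting sampled tables

Ireland and Kullback (1968) treat the large-sample behavior of the fit for a table of fixed size. Little and Wu (1991) discuss models such as (S), in which sampled and target populations differ by row and column factors. Bickel et al. (1991) obtain an efficient estimator from growing partitions, assuming the joint distribution to dominate a multiple of the product of its marginals.

Closest to our question are the finite-sample bounds of Albertus and Berthet (2019) and Liu et al. (2024). They quantify the variance reduction achieved by a given number of steps. Their remainder terms grow with that number and depend on the smallest marginal. We know of no earlier bounds that match from above and below in $k$, $n$ and $t$. That an iteration may first improve and then spoil an estimate is familiar from ill-posed problems, as is stopping it by the size of a residual, see Engl et al. (1996).

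### 1.2 The literature on convergence rates

When the marginals can be attained, the entropy approach of Csiszár (1975) yields an $L_1$-error of order $1/\sqrt t$, see Altschuler et al. (2017) and Chakrabarty and Khanna (2021). This is the case $\varepsilon=0$ of our Theorem 1(b). Dvurechensky et al. (2018) reach order $1/t$ when the divisors are bounded. Their idea of bounding a divergence by the $L_1$-error reappears in the proof of Theorem 3.

When the marginals cannot be attained, the even-step subsequence still converges, by Gietl and Reffel (2013). Its limit is studied by Brossard and Leuridan (2018) and Baradat and Ventre (2022). Rates are due to Hayashi et al. (2024) and Wang (2026). These works describe the approach to the limit. Since the limit may be a poor estimate, we need to compare the IPF sequence with matrices that are neither feasible nor optimal.

### 1.3 Section overview

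Section 2 compares the IPF sequence with an arbitrary partial fit (Theorem 1). Section 3 shows that $t$ steps move a table by little more than $\sqrt t$ times its $L_1$-error (Theorem 2). Both sections are deterministic. Section 4 proves the upper bounds in (2) and (3), also for rectangular tables (Theorem 3), and derives the stopping rule. Section 5 supplies the lower bounds (Theorem 4).

## 2 Partial fits

In Sects. 2 and 3 we assume $r_+\le1$ and $s_+\le1$. The two totals need not agree. We write $\kappa=\min\{k,\ell\}$ and $\|C\|_1=\sum_{i,j}|c_{ij}|$. Zero lines add a constant to the $L_1$-error, so that $f(A(t))$ is non-increasing in their presence too.

Let $d(b,a)=b\ln(b/a)-b+a$, with $d(0,a)=a$, and $d(b,0)=\infty$ for $b>0$. The divergence $D(B\|A)$ of two matrices, or vectors, is the sum of $d$ over their entries. We use

$$\frac{(b-a)^2}{2\max\{a,b\}}\le d(b,a)\le\frac{(b-a)^2}a,\tag{4}$$

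and Pinsker's inequality $\|B-A\|_1^2\le2a_{++}D(B\|A)$ for equal totals. We also use the *chain rule*: rescaling the columns of $A$ to the column sums of $B$ lowers $D(B\|A)$ by the divergence between the two vectors of column sums. The same holds for rows.

A *scaling* of $A$ arises by multiplying its lines by nonnegative numbers. The first lemma is a quantitative form of the cycle argument in Pukelsheim (2014, Theorem 1).

**Lemma 1** (Line sums) *Any two scalings $B$ and $C$ of the same matrix satisfy*

$$\|B-C\|_1\le\kappa\Bigl(\sum_i|b_{i+}-c_{i+}|+\sum_j|b_{+j}-c_{+j}|\Bigr).$$

*Proof* By continuity we may take the multipliers to be positive, so that $b_{ij}=c_{ij}e^{u_i-v_j}$. Send the flow $|b_{ij}-c_{ij}|$ from row $i$ to column $j$ if $b_{ij}>c_{ij}$, and backwards if $b_{ij}<c_{ij}$. The numbers $u_i,v_j$ decrease along every arc, whence there is no directed cycle. The flow therefore decomposes into paths whose total weight is half the bracket. No path has more than $2\kappa$ cells. □

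**Definition** A *partial fit* is a nonnegative matrix $Q$ with $q_{i+}\le r_i$ for all rows and $q_{+j}\le s_j$ for all columns. Its *deficit* is $\max\{r_+,s_+\}-q_{++}$.

**Theorem 1** (Comparison) *Let $Q$ be a partial fit with deficit $\varepsilon$ and with $H=D(Q\|A)<\infty$. Then the following statements hold for all $t\ge0$.*

(a) *Some matrix $M(t)$ has $f(M(t))\le r_++s_+-2q_{++}$ and $D(M(t)\|A(t))\le H$.*

(b) $f(A(t))\le r_++s_+-2q_{++}+\sqrt{2H/(t+1)}$.

(c) $\|A(t)-Q\|_1\le\sqrt{2H}+\varepsilon+\sqrt{2t\varepsilon\bigl(H+2\varepsilon\ln(e/\varepsilon)\bigr)}$.

(d) $\|A(t)-Q\|_1\le3\sqrt{2H}+4\kappa\varepsilon$.

*Proof* Zero lines of $A$ are zero lines of $Q$. Deleting them lowers both sides of the bounds on $f$ by the same amount, and does not increase $\varepsilon$. Hence we assume that there are none.

The first step constructs partial fits $Q(t)$ that accompany the IPF sequence, starting from $Q(-1)=Q$. We describe a row step $t$; column steps are symmetric. Let $x_i=r_i-q_{i+}(t-1)$ and $y_j=s_j-q_{+j}(t-1)$ be the current shortfalls. We fill up the rows in the proportions of $A(t)$, and then take out of each column as much as it has received:

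$$\theta_i=\frac{x_i}{r_i},\qquad u_{ij}=\theta_i\,a_{ij}(t),\qquad M=M(t)=Q(t-1)+U,$$

$$\varphi_j=\frac{u_{+j}}{m_{+j}},\qquad v_{ij}=\varphi_j\,m_{ij},\qquad Q(t)=M-V,$$

with $0/0=0$. The matrix $M$ has row sums $r$. Thus $Q(t)$ is a partial fit with row shortfalls $\bar x_i=v_{i+}$ and unchanged column shortfalls. Its total is still $q_{++}$. From $m_{+j}-s_j=u_{+j}-y_j$ we get

$$f(M)\le x_++y_+=r_++s_+-2q_{++}.$$

The second step proves (a) and (b). Put $H_t=D(Q(t-1)\|A(t)-U)$. The matrix $A(t)-U$ is $A(t)$ rescaled to the row sums of $Q(t-1)$. For the initial column step the chain rule gives $H_0\le H$. Let $\theta M$ denote $M$ with row $i$ multiplied by $\theta_i$. Expanding the logarithms cell by cell verifies

$$H_t=D(M\|A(t))+D\bigl(Q(t-1)\|(1-\theta)M\bigr)+D(U\|\theta M).\tag{5}$$

Let $G_t$ be the divergence between the column sums of $M$ and those of $A(t)$. Homogeneity of $d$ and the chain rule yield

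$$H_{t+1}=\sum_j(1-\varphi_j)\sum_i d\Bigl(m_{ij},\frac{m_{+j}}{a_{+j}(t)}a_{ij}(t)\Bigr)\le D(M\|A(t))-G_t.$$

Together with (5) this gives

$$G_t+D(U\|\theta M)\le H_t-H_{t+1}.\tag{6}$$

Hence $D(M\|A(t))\le H_t\le H$, which completes (a). By Pinsker's inequality, $f(A(t))\le f(M)+\sqrt{2G_t}$. By (6), one of $G_0,\dots,G_t$ is at most $H/(t+1)$. Monotonicity of the $L_1$-error now proves (b).

The third step bounds the increment $Q(t)-Q(t-1)=U-V$. Define $S(x)=\sum_ix_i\ln(r_i/x_i)$, and likewise for column shortfalls. Since $x_i\le r_i$ and $x_+\le\varepsilon$, we have $0\le S(x)\le\varepsilon\ln(e/\varepsilon)$. The matrices $U$ and $V$ share their column sums. The log-sum inequality within each row therefore shows that

$$\sum_{i,j}u_{ij}\ln\varphi_j=\sum_{i,j}v_{ij}\ln\frac{v_{ij}}{m_{ij}}\ge-S(\bar x).$$

As $U$, $V$ and $\theta M$ have equal totals, it follows that

$$D(U\|V)=D(U\|\theta M)+\sum_{i,j}u_{ij}\ln\frac{\theta_i}{\varphi_j}\le H_t-H_{t+1}+S(\bar x)-S(x).$$

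Row steps leave the column shortfalls unchanged, and vice versa. So the right-hand sides telescope, and their sum over the steps $0,\dots,t-1$ is at most $H+2\varepsilon\ln(e/\varepsilon)$. Since $\|U-V\|_1^2\le2\varepsilon D(U\|V)$, the Cauchy–Schwarz inequality bounds $\|Q(t-1)-Q\|_1$ by the last term in (c). Adding $\|M-Q(t-1)\|_1\le\varepsilon$ and $\|A(t)-M\|_1\le\sqrt{2H}$ proves (c).

The fourth step proves (d). Run the procedure on $A$ with the line sums of $Q$ as targets, annihilating lines with target zero at the outset. No step increases $D(Q\|\cdot)$. The iterates thus stay within distance $\sqrt{2H}$ of $Q$, and by (b) their line sums tend to those of $Q$. In the same way there are scalings of $A(t)$ within distance $\sqrt{2H}$ of $M$ whose line sums tend to those of $M$. The row sums of $M$ and $Q$ differ by at most $\varepsilon$ in total, and the column sums by at most $3\varepsilon$. Lemma 1 gives $\|M-Q\|_1\le2\sqrt{2H}+4\kappa\varepsilon$, and (d) follows. □

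By the Max-flow Min-cut Theorem, the largest total of a partial fit that vanishes wherever $A$ does is $\min_I(r_{I'}+s_{J_A(I)})$. For such a $Q$, part (b) proves the difficult half of (1), with a rate and without using convergence of the even-step subsequence.

Any matrix can be turned into a partial fit by cutting back its overfull lines, as in the rounding scheme of Altschuler et al. (2017).

**Lemma 2** (Trimming) *Let $r_+=s_+=1$. For every nonnegative matrix $M$ there is a partial fit $Q$ with deficit at most $f(M)$ and with $D(Q\|A)\le8D(M\|A)+2f(M)$.*

*Proof* Put $q_{ij}=\lambda_{ij}m_{ij}$ with $\lambda_{ij}=\min\{1,r_i/m_{i+},s_j/m_{+j}\}$. The mass removed is at most $\sum_i(m_{i+}-r_i)^++\sum_j(m_{+j}-s_j)^+\le f(M)$. The deficit is at most $\sum_i(r_i-m_{i+})^++\sum_j(m_{+j}-s_j)^+\le f(M)$. From (4) we get $a\le2m+8d(m,a)$. Convexity gives

$$d(\lambda m,a)\le\lambda d(m,a)+(1-\lambda)a\le8d(m,a)+2(1-\lambda)m.$$

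Summation over the cells completes the proof. □

## 3 The drift of the IPF sequence

One step moves a table by at most its $L_1$-error. This suggests that $t$ steps might move it $t$ times as far. In fact row and column steps largely cancel. The result is a nonlinear relative of the displacement bounds for reversible Markov chains, see Carne (1985).

**Theorem 2** (Drift) *For all $t_0\ge0$ and $t\ge1$,*

$$\|A(t_0+t)-A(t_0)\|_1\le58\,\psi\bigl(\sqrt t\,f(A(t_0))\bigr).$$

*Proof* We delete zero lines and, transposing if necessary, take $t_0=0$. Put $f_0=f(A(0))$ and $y=f_0\sqrt t$. Only the case $0<y\le1$ needs proof. For a line $v$ let $w_v$ be its target, and let $\alpha_v(\tau)$ be its sum in $A(\tau)$ divided by $w_v$. Call the line *low* if $\alpha_v(\tau)<1/2$ for some $\tau\le t$.

The first step shows that low lines carry little weight. Let $\tau$ be even and $C=A(\tau+1)$. The row ratios obey $\alpha(\tau+2)=T\alpha(\tau)$, where

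$$T_{ii'}=\sum_j\frac{c_{ij}c_{i'j}}{r_ic_{+j}};$$

such stochastic matrices are the tool of Brossard and Leuridan (2018). For the norm $\|\xi\|^2=\sum_ir_i\xi_i^2$ the matrix $T$ is self-adjoint, with spectrum in $[0,1]$. The vectors $\xi=(1-\alpha(\tau))^+$ and $\bar\xi=(1-\alpha(\tau+2))^+$ satisfy $\bar\xi\le T\xi$ and $\|\xi\|^2\le f_0$. Hence

$$\|T\xi-\xi\|^2\le\|\xi\|^2-\|T\xi\|^2\le\|\xi\|^2-\|\bar\xi\|^2,\qquad\sum_ir_i(\bar\xi_i^2-\xi_i^2)^+\le2\sqrt{f_0}\,\|T\xi-\xi\|.$$

Summing over $\tau$ and applying the Cauchy–Schwarz inequality we obtain

$$\sum_ir_i\max_{\tau\le t}\bigl((1-\alpha_i(\tau))^+\bigr)^2\le f_0+2\sqrt{f_0}\sqrt{tf_0}\le3y.$$

So the targets of the low rows add up to at most $12y$. The same holds for the columns.

The second step bounds the divisors. Write $a_{ij}(t)=a_{ij}(0)e^{u_i-u_j}$, with one number $u_v=\mp\sum_{\tau<t}\ln\alpha_v(\tau)$ for every line. If $v$ is not low, then $|u_v|\le2\sum_{\tau<t}|\alpha_v(\tau)-1|$. Over these lines we get $\sum w_v|u_v|\le2tf_0$.

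Call a line *regular* if it is not low and $|u_v|\le\sqrt t$. Call a cell regular if both its lines are. The irregular lines have total target at most $26y$. Therefore the irregular cells carry at most $27y$ in each of $A(0)$ and $A(t)$.

The third step treats the regular cells. Define

$$\Phi(z)=\operatorname{sgn}(z)\ln\Bigl(1+\frac{\min\{|z|,\sqrt t\}}{tf_0}\Bigr).$$

The line sums of $A(t)$ and $A(0)$ differ by at most $2f_0$ in total, and $|\Phi|\le\ln(1+1/y)$. Consequently

$$\sum_{i,j}\bigl(a_{ij}(t)-a_{ij}(0)\bigr)\bigl(\Phi(u_i)-\Phi(u_j)\bigr)\le2f_0\ln(1+1/y).$$

Every summand is nonnegative. Since $|\ln(b/a)|\ge|b-a|/(a+b)$, the summand of a nonzero regular cell is at least $(a_{ij}(t)-a_{ij}(0))^2/z_{ij}$, where

$$z_{ij}=\bigl(a_{ij}(t)+a_{ij}(0)\bigr)\bigl(tf_0+|u_i|+|u_j|\bigr).$$

The sum of $z_{ij}$ over the regular cells is at most $2tf_0+4tf_0+2f_0\sqrt t\le8tf_0$. By the Cauchy–Schwarz inequality these cells contribute at most $4y\sqrt{\ln(1+1/y)}\le4\psi(y)$ to the distance. The other cells contribute at most $54y$. □

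## 4 Sampled tables

We now adopt model (S) for a $k\times\ell$ table, and put $\delta=\max\{k,\ell\}/n$. The reweighted sample $A^*$, with entries $a^*_{ij}=\rho_i\sigma_ja_{ij}$, has mean $P$. It is unobservable and serves only in the proofs. Its $L_1$-error may be of order $\sqrt\delta$. The next lemma lowers the error to order $\delta$, at a cost of order $\delta$ in divergence. The proof uses the offset symmetrization of Liang et al. (2015).

**Lemma 3** (Near fit) *Under* (S) *there is a matrix $M$, depending on the sample, with $\mathrm E\,[D(M\|A^*)+f(M)]\le22\,\Gamma^2\delta$.*

*Proof* Write $z_{ij}=u_i+v_j$, and maximize

$$\Psi=\sum_{i,j}p_{ij}z_{ij}-\sum_{i,j}a^*_{ij}(e^{z_{ij}}-1)$$

subject to $|u_i|,|v_j|\le1/2$. At a maximizer put $m_{ij}=a^*_{ij}e^{z_{ij}}$. The derivative with respect to $u_i$ is $r_i-m_{i+}$, whence $(r_i-m_{i+})u_i=|r_i-m_{i+}|/2$. The same holds for columns. This gives $\max\Psi=D(M\|A^*)+f(M)/2$.

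On $[-1,1]$ we have $e^z-1\ge z+z^2/3$. With $\phi(z)=z+z^2/6$ it follows that

$$\Psi\le\sum_{i,j}(p_{ij}-a^*_{ij})\phi(z_{ij})-\frac16\sum_{i,j}(p_{ij}+a^*_{ij})z_{ij}^2.$$

By Jensen's inequality, replacing $P$ with an independent copy of $A^*$ can only increase the expected maximum of the right-hand side. We exchange corresponding observations of the two samples according to independent fair signs $\epsilon_h$, and split the maximum in two. This yields

$$\mathrm E\max\Psi\le\frac2n\,\mathrm E\max_z\sum_{h\le n}\omega_h\bigl(\epsilon_h\phi(z_h)-z_h^2/6\bigr),$$

where $z_h$ and $\omega_h\le\Gamma^2$ are the values of $z_{ij}$ and $\rho_i\sigma_j$ at observation $h$.

The function $\phi$ is $4/3$-Lipschitz on $[-1,1]$. For any function $F$, averaging over a single sign gives

$$\mathrm E\max_z[F(z)+\epsilon_h\phi(z_h)]\le\tfrac12\max_{z,\bar z}\bigl[F(z)+F(\bar z)+\tfrac43|z_h-\bar z_h|\bigr]=\mathrm E\max_z[F(z)+\tfrac43\epsilon_hz_h].$$

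Thus we may replace $\phi(z_h)$ by $4z_h/3$, one observation at a time. Given the sample, the vectors $(\sqrt{\omega_h}z_h)_h$ lie in a subspace of dimension at most $k+\ell$. The maximum over that subspace equals $8/3$ times the squared length of the projection of $(\sqrt{\omega_h}\epsilon_h)_h$ onto it. The squared length has mean at most $\Gamma^2(k+\ell)$. Hence $\mathrm E\max\Psi\le11\,\Gamma^2\delta$. □

**Theorem 3** (Upper bounds) *Under* (S)*, for all $t\ge1$,*

$$\mathrm E\,f(A(t))\lesssim\delta+\frac1t,$$

$$\mathrm E\,\|A(t)-P\|_\square\lesssim\sqrt\delta+\min\Bigl\{\frac1{\sqrt t},\frac\kappa t\Bigr\}+\min\{\kappa\delta,\psi(\delta\sqrt t)\}.$$

*The second bound also holds for $\mathrm E\,\|A(t)-A^*\|_1$. If $\Gamma=1$, its middle term may be omitted.*

*Proof* With $M$ from Lemma 3 put $\eta=\delta+D(M\|A^*)+f(M)$, so that $\mathrm E\,\eta\lesssim\delta$. We prove the bounds on $f(A(t))$ and $\|A(t)-A^*\|_1$ for every sample, with $\eta$ in place of $\delta$. They are concave in $\eta$, so Jensen's inequality yields the bounds in the mean. Hoeffding's inequality for the $2^{k+\ell}$ blocks gives $\mathrm E\,\|A^*-P\|_\square\lesssim\sqrt\delta$, which then completes the proof. The case $\eta>1$ is trivial, and we assume $\eta\le1$.

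The first step treats the IPF sequence $A^*(t)$ started from $A^*$. Lemma 2 provides a partial fit $Q$ with $\varepsilon\le\eta$ and $H\le8\eta$. By (4) and the Cauchy–Schwarz inequality, $\|Q-A^*\|_1\lesssim\sqrt\eta$. Theorem 1(b) gives

$$f(A^*(t))\lesssim\eta+\sqrt{\eta/t}\lesssim\eta+1/t.\tag{7}$$

We claim that

$$\|A^*(t)-A^*\|_1\lesssim\sqrt\eta+\min\{\kappa\eta,\psi(\eta\sqrt t)\}.\tag{8}$$

The bound with $\kappa\eta$ is Theorem 1(d). For the other bound we may assume $y=\eta\sqrt t\le1$. Let $t_0=\lceil1/\eta\rceil$. If $t\le t_0$, then $y^2\le2\eta$ and $\ln(e/\eta)\le2\ln(e/y)$, so Theorem 1(c) gives the claim. If $t>t_0$, we add the distance between $A^*(t_0)$ and $A^*(t)$. By (7) and Theorem 2 it is $\lesssim\psi(y)$. This proves (8) and settles the case $\Gamma=1$, where $A=A^*$.

The second step compares the two sequences. We have $a_{ij}(t)=x_ia^*_{ij}(t)y_j$, with multipliers depending on $t$. They lie in $[1/\Gamma,\Gamma]$ at the outset. They stay there because a column step makes $1/y_j$ a weighted mean of the $x_i$, and a row step makes $1/x_i$ a weighted mean of the $y_j$. Summing over the nonzero cells we find

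$$\chi_t:=\sum\frac{(a_{ij}(t)-a^*_{ij}(t))^2}{a_{ij}(t)}\lesssim\sum\bigl(a_{ij}(t)-a^*_{ij}(t)\bigr)\ln(x_iy_j)\lesssim f(A(t))+f(A^*(t)).\tag{9}$$

The third step bounds the $L_1$-error. Theorem 1(a) provides $M(t)$ with $f(M(t))\lesssim\eta$ and $D(M(t)\|A^*(t))\lesssim\eta$. The inequality $mz\le d(m,a^*)+a^*(e^z-1)$, taken at $z=\ln(a^*/a)$, implies

$$d(m,a)\le2d(m,a^*)+(a-a^*)^2/a.$$

Thus $D(M(t)\|A(t))\lesssim\eta+\chi_t$. We apply Lemma 2 and Theorem 1(b) to the input $A(t)$ and its next $t$ steps, transposing if $t$ is even. With $\lambda_t=\eta+1/t$, the bounds (7) and (9) give

$$f(A(2t))\lesssim\eta+\sqrt{\bigl(\lambda_t+f(A(t))\bigr)/t}.$$

Hence $f(A(t))\le\Lambda\lambda_t$ implies $f(A(2t))\lesssim\sqrt{1+\Lambda}\,\lambda_{2t}$. For a sufficiently large $\Lambda\ge4$, depending on $\Gamma$ only, it therefore implies $f(A(2t))\le\Lambda\lambda_{2t}$. Induction from $f(A(1))\le4$ covers the powers of two. Monotonicity yields $f(A(t))\lesssim\lambda_t$ for all $t$.

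Finally, $\|A(t)-A^*(t)\|_1\le\sqrt{\chi_t}\lesssim\sqrt{\lambda_t}$. By Lemma 1 the same distance is $\lesssim\kappa\lambda_t$. According as $\eta\ge1/t$ or not, it is thus $\lesssim\sqrt\eta$ or $\lesssim\min\{1/\sqrt t,\kappa/t\}$. Adding (8) completes the proof. □

**Corollary 1** (Stopping rule) *Assume* (S) *and $\delta\le1$. Let $\tau$ be the first step with $f(A(\tau))\le\delta$, or the step $\lceil1/\delta\rceil$ if that comes earlier. Then*

$$\mathrm E\,f(A(\tau))\lesssim\delta,\qquad\mathrm E\,\|A(\tau)-P\|_\square\lesssim\sqrt{\delta\ln(e/\delta)}.$$

*Proof* Theorem 3 gives both bounds at the step $t_1=\lceil1/\delta\rceil$. If $\tau<t_1$, then $f(A(\tau))\le\delta$, and $\|A(t_1)-A(\tau)\|_1\le58\,\psi(\sqrt{2\delta})$ by Theorem 2. □

The rule requires no knowledge of $\Gamma$. The proof also applies when $\delta$ is replaced by a larger number not exceeding one.

Let $A(\infty)$ denote the limit of the even-step subsequence, which exists by Gietl and Reffel (2013). Lemma 1 gives $\mathrm E\,\|A(\tau)-A(\infty)\|_1\lesssim\kappa\delta$. For a table of fixed size this is of order $1/n$. Stopping thus leaves the classical first-order asymptotics intact.

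## 5 Sharpness

**Theorem 4** (Sharp rates) *Let $2\le k\le n$ and $t\ge1$, and consider all models* (S) *with at most $k$ rows and at most $k$ columns.*

(a) *Every estimator of $P$ based on the sample and the marginals has worst-case mean error $\gtrsim\sqrt{k/n}$ in the block norm.*

(b) *If $\Gamma\ge2$, then* (2) *and* (3) *hold.*

(c) *If $\Gamma=1$, then* (3) *holds without its middle term.*

*Proof* The upper bounds are in Theorem 3. We put $\delta=k/n$ and construct models for the terms one at a time. Only the second step uses selection bias.

A *path* is a set of cells forming a path in the bipartite graph of rows and columns. The lines of cells that are pairwise at least three positions apart span a block containing no other cell of the path. Sorting the cells by sign and by position modulo three shows that

$$\|C\|_\square\ge\|C\|_1/6\quad\text{for every matrix $C$ supported on a path.}\tag{10}$$

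The first step treats the noise. If $k-1$ columns have mass $1/n$ each, then each is missed with probability at least $1/4$. Hence $\mathrm E\,f(A(t))\gtrsim\delta$.

For (a) take two rows and $g=\lfloor k/2\rfloor$ pairs of columns, and let $\gamma=\frac14\sqrt{g/n}$. Given signs $\epsilon_1,\dots,\epsilon_g$, pair $h$ has entries $(1\pm\epsilon_h\gamma)/(4g)$ in the first row and $(1\mp\epsilon_h\gamma)/(4g)$ in the second. The marginals do not depend on the signs. Changing one sign leads to a sample distribution at divergence at most $3n\gamma^2/g=3/16$. Two such tables are at block distance at least $\gamma/(2g)$ times the number of differing signs. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives the lower bound $\gamma/16$, which proves (a).

The second step treats the bias terms $1/t$ and $\min\{1/\sqrt t,k/t\}$. Let $c>0$ be a small absolute constant. We assume $t\delta\le c^2$, since otherwise the first step covers both terms. Put $N=\min\{k,\lceil\sqrt t\rceil+1\}$.

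Let $P$ be the $N\times N$ table with $\pi=cN/t$ in every cell $(i,i+1)$, and with the remaining mass spread evenly over the diagonal. For small $c$ the diagonal entries are at least $1/(2N)\ge\pi$. Let $\widetilde p_{ij}$ be proportional to $p_{ij}e^{(j-i)/(3N)}$. Then (S) holds with $\Gamma=2$. The superdiagonal entries of $\widetilde P$ have a common value $\widetilde\pi$. Comparing line sums gives $f(\widetilde P)\le4|\widetilde\pi-\pi|\lesssim c/t$.

Apply Lemma 3 to $\widetilde P$, viewed as a population sampled without bias. Measured against the marginals of $P$, the resulting matrix has $\mathrm E\,[D(M\|A)+f(M)]\lesssim\delta+f(\widetilde P)\lesssim c/t$. Lemma 2 with Theorem 1(b), and the binomial variance, yield respectively

$$\mathrm E\sum_{\tau<t}f(A(\tau))\lesssim\sqrt c,\qquad\mathrm E\sum_{p_{ij}>0}\Bigl|\frac{a_{ij}}{\widetilde p_{ij}}-1\Bigr|\lesssim\frac N{\sqrt{n\pi}}\le\sqrt c.$$

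For small $c$ both sums are at most $10^{-3}$ with probability at least $1/2$. We work on this event.

The first $\lceil N/4\rceil$ rows have total target at least $1/8$, and so do the last $\lceil N/4\rceil$ rows. Each group thus contains a row whose relative errors add up to at most $0.008$ over the steps $\tau<t$. Call these rows $i<i'$; then $i'-i\ge N/4$. The logarithms of their cumulative divisors are at most $0.016$ in absolute value. Consider

$$R(C)=\sum_{j=i}^{i'-1}\ln\frac{c_{j,j+1}}{c_{j+1,j+1}}.$$

Scaling changes $R$ only through the divisors of rows $i$ and $i'$. Hence $|R(A(t))-R(\widetilde P)|\le0.034$, while $R(\widetilde P)-R(P)\ge1/12$. So $R(A(t))-R(P)\ge1/24$, which forces $\sum|a_{ij}(t)/p_{ij}-1|\ge1/48$. Thus $\|A(t)-P\|_1\ge\pi/48$.

By (10) this gives the middle term in (3). On a path, the deviation of any cell from $P$ is an alternating sum of line errors. Therefore $f(A(t))\ge\|A(t)-P\|_1/(2N)\gtrsim1/t$.

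The third step sets up a model for the drift term $L=\min\{k\delta,\psi(\delta\sqrt t)\}$. We use absolute constants $C_1\ge1$, $c_1$ and $C_0\ge1/c_1$, chosen in this order to be large, small and large. By (a) we may assume $L>C_0\sqrt\delta$. Then $\delta$ is small and $k\ge\delta^{-1/2}$ is large.

Define $z\in(0,1/e)$ by $z\ln(1/z)=c_1L$, and put $\lambda=z/\delta$. From $\delta\ln(1/\delta)\le\sqrt\delta\le c_1L$ we get $\lambda\ge1$. Moreover,

$$\psi\bigl(z\sqrt{C_1\ln(1/z)}\bigr)\le\sqrt{2C_1}\,c_1L<\psi(\delta\sqrt t),\quad\text{whence}\quad t\ge C_1\lambda^2\ln(1/z).\tag{11}$$

Let $N$ be the largest odd integer not exceeding $\frac14\lambda\ln(1/z)$. Then $N\le k/4$ and $N\delta\ge\frac18z\ln(1/z)$.

Take lines $0,\dots,N+1$, the even ones being columns, and let cell $h$ join the lines $h$ and $h+1$. For $0\le h<N$ give cell $h$ the mass $p_h=12\delta e^{h/\lambda}$. These masses are at most $12\delta^{3/4}$ each, and at most $12z^{3/4}\le1/2$ in total. Cell $N$ receives the rest, $p_N\ge1/2$. Thus $p_g/p_h\le e^{-(h-g)/\lambda}$ for $g\le h\le N$. Finally, split column $0$ into $\lfloor k/4\rfloor$ light columns of mass $1/n$ and one column holding the remainder. This defines $P=\widetilde P$.

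Let $\Delta\le\delta/4$ be the mass of the light columns missed by the sample. At least a quarter of them are missed on average, so $\Delta\ge\delta/40$ with probability at least $1/7$. Bernstein's inequality gives

$$\Pr(|a_h-p_h|>\delta)\le2e^{-k\delta^{1/4}/25}\le2e^{-\sqrt k/25}\qquad(0<h<N).$$

Hence with probability at least $1/8$ we have $\Delta\ge\delta/40$, all these deviations are at most $\delta$, and cell $N$ and the remainder column are observed. We work on this event.

The fourth step follows the IPF sequence in this model. The observed parts of column $0$ behave like a single column with target $p_0-\Delta$. We merge them, and divide all column targets by $1-\Delta$. This leaves the odd iterates unchanged and moves the even iterates by $\Delta$. Call the new iterates $X(\tau)$. The new targets are matched by the matrix $B$ with entries

$$b_h=p_h-(-1)^h\frac{\Delta S_h}{1-\Delta},$$

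where $S_h\in[1/2,1]$ is the population mass of the columns numbered above $h$. In particular $\Delta/2\le|b_h-p_h|\le\delta$.

Put $e_h=x_h(\tau)-b_h$. After step $0$ the end cells have $e_h=0$, and the others have $|e_h|\le5\delta$. Fitting an end line sets the deviation of its cell to zero. Fitting the line between cells $h$ and $h+1$ turns their deviations into

$$\pm\frac{x_{h+1}e_h-x_he_{h+1}}{x_h+x_{h+1}}.$$

So $|e_h|\le5\delta$ at all times, and $p_h/2\le x_h(\tau)\le3p_h/2$. By (4), the divergence $D_\tau=D(B\|X(\tau))$ satisfies $D_\tau\lesssim\sum e_h^2/p_h$. In particular $D_0\lesssim\delta\lambda=z$.

Let $\zeta_g$ be the absolute error of line $g$ in $X(\tau)$. From $|e_h|\le\sum_{g\le h}\zeta_g$ we get

$$\frac{|e_h|}{\sqrt{p_h}}\le\sum_{g\le h}e^{-(h-g)/(2\lambda)}\frac{\zeta_g}{\sqrt{p_g}}.$$

Young's convolution inequality yields $D_\tau\lesssim\lambda^2\sum_{g\le N}\zeta_g^2/p_g$. Only the lines about to be fitted have nonzero errors, and both the sum and the target of line $g$ are $\lesssim p_g$. By the chain rule and (4), the last sum is therefore $\lesssim D_\tau-D_{\tau+1}$.

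It follows that $D_t\le D_0e^{-c_2t/\lambda^2}$ with an absolute constant $c_2>0$. Choosing $C_1\ge3/c_2$, we obtain $D_t\lesssim z^4$ from (11), and hence $\|X(t)-B\|_1\lesssim z^2$. Now (10), applied to the cells $1,\dots,N$, gives

$$6\,\|A(t)-P\|_\square\ge\frac{N\Delta}2-\Delta-\|X(t)-B\|_1.$$

For small $c_1$ the right-hand side is $\gtrsim z\ln(1/z)=c_1L$. This establishes the last term in (3). □

An estimator is *uniformly consistent* when its worst-case mean error in the block norm tends to zero. Here $k$ and $t$ may vary with $n$.

**Corollary 2** (Consistency) *In the setting of Theorem 4 fix $\Gamma\ge2$.*

(a) *The table $A(t)$ is uniformly consistent if and only if $t\to\infty$ and $n/(k\min\{k,\sqrt t\})\to\infty$.*

(b) *The limit $A(\infty)$ has worst-case mean error $\asymp\sqrt{k/n}+\min\{1,k^2/n\}$. It is uniformly consistent if and only if $n/k^2\to\infty$.*

(c) *The stopped table $A(\tau)$, with $\delta=k/n$, is uniformly consistent if $n/k\to\infty$. Otherwise no estimator is.*

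*Proof* Part (a) is read off from (3). For $t\ge(n/k)^2$ the model of the third step does not depend on $t$. Bounded convergence thus carries the bounds over to $A(\infty)$, and with Theorem 4(a) this proves (b). Part (c) combines Corollary 1 and Theorem 4(a). □

The drift model relies on columns that the sample misses entirely. A last example shows that the limit can also fail when all marginals are equal, no line is empty, and the procedure converges. It borrows a construction from Goel et al. (2008).

Let $k$ be large, $b=\lceil2\log_2k\rceil$ and $a=\lfloor k/(2b)\rfloor$. On $k$ nodes, send the flow $1/(2k)$ along a directed path through $k-ab$ nodes. Return it in equal shares along $a$ disjoint paths with $b$ inner nodes each. For $i\ne j$ let $p_{ij}$ be the flow from $i$ to $j$, and choose the diagonal so that all marginals equal $1/k$. The diagonal then carries at most $3/4$ of the mass.

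Draw an unbiased sample with $4k\ln k\le n\le ka$. Some diagonal cell is missed with probability at most $1/k$. Some return path is observed in full with probability at most $a2^{-b}\le1/k$. Outside these events $A$ is triangular after reordering the nodes, and has a positive diagonal. The only table that matches the marginals and preserves the zeros of $A$ is then the diagonal one. By Pukelsheim (2014, Theorem 3) the procedure converges to it. Thus, for sample sizes up to order $k^2/\ln k$, the exact fit misplaces at least a quarter of the population, whereas the stopped table is consistent.
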